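\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Jb}{\overline{J}}

\title{Static Output Feedback Stabilization from One-Point Costs,\\ With and Without Landscape Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many trajectories are needed to find a stabilizing static output feedback gain for an unknown linear system when only costs are observed. Zhang, Chi, Wang and Ye gave a two-point policy gradient method that succeeds if all $\epsilon$-stationary points of the discounted costs have cost at most some finite $\Jb$. With $m$ inputs and $p$ outputs, their bound grows at least like $m^2p^2\Jb^{46}/\epsilon^4$. We remove the assumption. Every system of order $n$ that admits a stabilizing static gain can be stabilized from $\widetilde O(d^2n^2(m+p))$ one-point rollouts, where $d$ bounds the initial state. This count involves no cost level, accuracy or stability margin. The rollouts have length $O(n^2)$ if stage costs are recorded, and can be much longer otherwise. The procedure is not computationally efficient, so we also give a polynomial-time one-point policy gradient method. It uses $\widetilde O(d^2mp\,\Jb^{7}/\epsilon^3)$ rollouts, and its guarantee holds under a weaker condition that permits saddle points of arbitrarily high cost.
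\end{abstract}

\section{Introduction}
Convergence results for policy gradient (PG) methods in linear quadratic control usually start from a stabilizing gain~\cite{fazel}. Discount methods supply one. They damp the system until the zero gain is stable, and then alternate between lowering the cost and removing some damping~\cite{lamperski,perdomo,zhao}. Under state feedback, gradient dominance keeps this process from stalling.

Static output feedback (SOF) has no such property. Zhang, Chi, Wang and Ye~\cite{source} nevertheless extended the discount method to SOF, using two-point gradient estimates. Their Theorem~2 is expressed through $\Jb$, the supremum of the discounted cost over all $\epsilon$-stationary points and all relevant discount factors. To our knowledge it is the best available guarantee for learning a stabilizing SOF gain from costs. It is void when $\Jb=\infty$, which already happens for a stabilizable system with three states (Section~\ref{sec:example}). Finiteness of $\Jb$ is verified in~\cite{source} for certain symmetric single-input systems with one unstable mode. This leaves the following question: \textit{Is any assumption on the optimization landscape needed to learn a stabilizing SOF gain from polynomially many trajectories?} We show that none is, and we also improve the PG guarantee itself.

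$\bullet$ {\bf Stabilization without a Landscape Assumption.} Theorem~\ref{thm:main} stabilizes every SOF-stabilizable system with $\widetilde O(d^2n^2(m+p))$ rollouts. Each rollout applies one static gain from a fresh initial state and reveals only costs. The proof shows that all failed trials lie on at most $n$ algebraic hypersurfaces, and that each hypersurface can cause only $O(n(m+p))$ failures.

$\bullet$ {\bf A Faster PG Method under a Weaker Condition.} Theorem~\ref{thm:pg} lowers the exponents of $d$, $mp$, $\Jb$ and $1/\epsilon$ in~\cite{source} from $(4,2,46,4)$ to $(2,1,7,3)$. It never reuses an initial state. It requires only that one band of cost values contain no approximate second-order stationary point.

$\bullet$ {\bf Explicit Bounds for Symmetric Systems.} For symmetric systems with any number of inputs and unstable modes, we bound $\Jb$ by a constant times the cube of the optimal cost.

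The closest earlier work falls into three groups.

$\bullet$ {\bf Learning to Stabilize.} The PG results in~\cite{perdomo,zhao,toso} concern state feedback, and our outer loop follows them and~\cite{source}. The method of~\cite{zhangqu} handles partial observation, but it uses input--output data and builds a dynamic controller.

$\bullet$ {\bf Hardness of SOF.} Deciding SOF stabilizability is NP-hard even when the model is known~\cite{lofberg,ahmadi}; see~\cite[Theorem~5]{ahmadi} for discrete time. One should therefore not expect an efficient method with the generality of Theorem~\ref{thm:main}.

$\bullet$ {\bf Techniques.} Our counting argument is related to Sontag's theorem that $2r+1$ generic experiments suffice for identification with $r$ parameters~\cite{sontag}. Here the response is not analytic and the experiments are adaptive. Our estimator combines three known ideas: cancellation of smoothing bias~\cite{polyak,bach}, reuse of samples through importance weights~\cite{metelli}, and truncation of those weights~\cite{ionides}. The rate $\epsilon^{-3}$ is familiar from variance reduction~\cite{fang}, and the second-order tolerance comes from~\cite{nesterov}.

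{\bf Notation.} The symbols $\rho(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_F$ denote spectral radius, operator norm and Frobenius norm, and ${}^*$ is the conjugate transpose. For random variables, $\|\cdot\|_l$ is the $L^l$ norm. The notation $\widetilde O$ hides logarithmic factors.

\section{Problem Formulation and Preliminaries}
\subsection{Problem Formulation}
The unknown system is
\begin{equation}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,
\end{equation}
with $x_t\in\RR^n$, $u_t\in\RR^m$, $y_t\in\RR^p$ and $\rho(A)\ge1$. For the control law $u_t=-Ky_t$, write $A_K=A-BKC$ and $Q_K=Q+C^\top K^\top RKC$. We scale the cost so that $I\preceq Q,R\preceq\ell I$, and keep the two standing assumptions of~\cite{source}.

\begin{assumption}\label{as:x0}
Initial states are independent draws from a distribution with $\EE x_0=0$, $\EE x_0x_0^\top=I$ and $\|x_0\|\le d$.
\end{assumption}
\begin{assumption}\label{as:sof}
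Some $K\in\RR^{m\times p}$ satisfies $\rho(A_K)<1$.
\end{assumption}

In a \emph{rollout}, the learner chooses $\gamma\in(0,1]$, a gain $K$ and a length $\tau$. The system $x_{t+1}=\sqrt\gamma A_Kx_t$ runs from a fresh $x_0$ and incurs stage costs $c_t=x_t^\top Q_Kx_t$. Under \emph{one-point feedback}, the learner sees only
\[
J^\tau_{\gamma,x_0}(K)=\sum_{t=0}^{\tau-1}c_t .
\]
The two-point feedback of~\cite{source} is stronger, since it evaluates two gains from the same $x_0$.

{\bf Objective:} Find $K$ with $\rho(A_K)<1$ from as few rollouts as possible.

\subsection{The Discounted Cost}
Let $\cS_\gamma=\{K:\sqrt\gamma\rho(A_K)<1\}$. For $K\in\cS_\gamma$, put $M=\sqrt\gamma A_K$ and define $P$ and $\Sigma$ by
\begin{equation}\label{eq:lyap}
P=Q_K+M^\top PM,\qquad \Sigma=I+M\Sigma M^\top .
\end{equation}
The expected infinite-horizon cost is $J_\gamma(K)=\Tr P=\Tr(Q_K\Sigma)\ge\Tr\Sigma\ge n$. Outside $\cS_\gamma$ it is infinite.

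For the PG method we assume, as in~\cite{source}, known bounds $\|B\|\le\psi$ and $\|C\|\le\varphi$ with $\psi,\varphi\ge1$, a discount factor $\gamma_0<\rho(A)^{-2}$, and a number $\nu_0\ge J_{\gamma_0}(0)$. That method may be restricted to a known subspace $\cV\subseteq\RR^{m\times p}$ of dimension $D$, with derivatives taken within $\cV$. The default is $\cV=\RR^{m\times p}$. The constant of~\cite{source} is
\[
\Jb=\sup\{J_\gamma(K):\gamma\in[\gamma_0,1],\ K\in\cS_\gamma\cap\cV,\ \|\nabla J_\gamma(K)\|_F\le\epsilon\}.
\]
The next two lemmas are proved in Appendix~\ref{app:prelim}. The second is of a standard type~\cite{perdomo,zhao}, and a discount step of the same order appears in~\cite{babazadeh}.

\begin{lemma}\label{lem:local}
Let $K\in\cS_\gamma$, $J=J_\gamma(K)$, $H=R+\gamma B^\top PB$ and $|\Delta|_K=\|H^{1/2}\Delta C\Sigma^{1/2}\|_F$. The function $\Delta\mapsto J_\gamma(K+\Delta)$ extends holomorphically to $\{\Delta\in\CC^{m\times p}:|\Delta|_K<1/5\}$, with modulus at most $4J$. For real $\Delta$ in this set,
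\[
\big|\sqrt{J_\gamma(K+\Delta)}-\sqrt J\big|\le5|\Delta|_K\sqrt J .
\]
\end{lemma}

\begin{lemma}\label{lem:disc}
Let $J=J_\gamma(K)<\infty$. Then $\gamma\rho(A_K)^2\le1-1/J$ and $0\le J-\EE J^\tau_{\gamma,x_0}(K)\le Je^{-\tau/J}$. Moreover, $J_{\gamma'}(K)\le2J$ whenever $\gamma'\le(1+\frac1{2J})\gamma$.
\end{lemma}

\section{Algorithm Design}
Section~\ref{sec:elim} gives the procedure that needs no landscape assumption. Sections~\ref{sec:est}--\ref{sec:discount} build the PG method.

\subsection{Learning to Stabilize by Elimination}\label{sec:elim}
Let $\bar n\ge n$ be known. Since $n=\EE\|x_0\|^2\le d^2$, the choice $\bar n=\lfloor d^2\rfloor$ is always available. Let $\Theta$ be the set of real triples $\theta=(A,B,C)$ of order $\bar n$ that satisfy Assumption~\ref{as:sof}, and write $\rho_\theta(K)=\rho(A-BKC)$. Adding decoupled states with zero dynamics changes no spectral radius, so we regard the true system as a point $\theta_*\in\Theta$. Set
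\[
\kappa=\bar n(m+p),\qquad T=\bar n(2\kappa+1)+1 .
\]
Fix $\Xi_1,\dots,\Xi_T\in\RR^{m\times p}$ whose entries are jointly algebraically independent over $\QQ$. Independent Gaussian entries have this property almost surely.

Algorithm~\ref{alg:elim} is stated with exact spectral radii, and Section~\ref{sec:conv} implements it with rollouts. Its choices are always possible, because $\theta_*$ is consistent with the data and sets of stabilizing gains are open.

\begin{algorithm}[h]
\caption{Learning SOF by Elimination}\label{alg:elim}
\KwIn{A family $\Theta'\subseteq\Theta$ containing $\theta_*$.}
\For{$k=1,\dots,T$}{
Choose $\theta_k\in\Theta'$ with $\rho_{\theta_k}(K_i)=\varrho_i$ for all $i<k$\;
Choose $K_k\in\Xi_k+\QQ^{m\times p}$ with $\rho_{\theta_k}(K_k)<1$\;
Obtain $\varrho_k=\rho_{\theta_*}(K_k)$, and return $K_k$ if $\varrho_k<1$\;
}
\end{algorithm}

\begin{lemma}\label{lem:elim}
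However the choices are made, Algorithm~\ref{alg:elim} returns a gain within $T$ rounds.
\end{lemma}
\begin{proof}
Let $\chi_\theta(K,z)=\det(zI-A+BKC)$, with roots $\lambda_1,\dots,\lambda_{\bar n}$ in $z$, and put
\[
\Phi_\theta(K,s)=\prod_{i,j}(s-\lambda_i\lambda_j).
\]
This is a polynomial in $(K,s)$, monic in $s$. Its coefficients are integer polynomials in those of $\chi_\theta$. For real $K$, the eigenvalues are closed under conjugation, so
\begin{equation}\label{eq:Phi}
\Phi_\theta(K,\rho_\theta(K)^2)=0,\qquad \Phi_\theta(K,s)\ne0\ \text{ for } s>\rho_\theta(K)^2 .
\end{equation}
Suppose that $\varrho_1,\dots,\varrho_T\ge1$.

\textbf{Step 1: Counting parameters.} The polynomial map $\theta\mapsto\chi_\theta$ on $\CC^{\bar n^2+\kappa}$ is constant on similarity orbits. A generic triple is controllable, so it has trivial stabilizer and an orbit of dimension $\bar n^2$. The image therefore has dimension at most $\kappa$. Since the map is defined over $\QQ$, any $\kappa+1$ of its coordinates satisfy a nonzero polynomial relation over $\QQ$. Hence, for every $\theta$, the coefficients of $\chi_\theta$ generate a field of transcendence degree at most $\kappa$ over $\QQ$.

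\textbf{Step 2: The failures lie on at most $\bar n$ hypersurfaces.} The polynomial $\chi_{\theta_*}$ is affine along each line $K+tuv^\top$. It is therefore not a product of two factors that both depend on $K$. Indeed, at a generic $(K,z,u,v)$ both factors would have nonzero derivative in $t$, and their product would have degree at least two. Thus
\[
\chi_{\theta_*}(K,z)=\chi_0(z)\chi_1(K,z),
\]
with both factors monic in $z$ and $\chi_1$ irreducible over $\CC$. (Some factor depends on $K$, because $\rho(A)\ge1$ and Assumption~\ref{as:sof} holds.) By Assumption~\ref{as:sof}, the roots of $\chi_0$ have modulus less than one.

By Gauss's lemma, $\chi_1$ is irreducible over $\CC(K)$, so its Galois group is transitive on its roots $z_1,z_2,\dots$. Each product $z_iz_j$ is then conjugate to some $z_1z_l$. Consequently $\prod_{i,j}(s-z_iz_j)$ has at most $\bar n$ distinct monic irreducible factors. They lie in $\CC[K,s]$, again by Gauss's lemma, and they divide $\Phi_{\theta_*}$.

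An eigenvalue of modulus $\varrho_k\ge1$ and its conjugate are both roots of $\chi_1(K_k,\cdot)$. So one of these factors vanishes at $(K_k,\varrho_k^2)$. By the choice of $T$, a single factor $\pi$ vanishes in at least $2\kappa+2$ rounds. Let $k$ be the last of them, and let $S$ consist of $2\kappa+1$ earlier ones.

\textbf{Step 3: The factor $\pi$ is shared by $\theta_k$.} Let $\FF\subset\CC$ be the algebraic closure of the field generated by the coefficients of $\chi_{\theta_*}$ and $\chi_{\theta_k}$. By Step~1, its transcendence degree is at most $2\kappa$. Since $\FF$ is algebraically closed, $\Phi_{\theta_*}$ has the same factorization over $\FF$ as over $\CC$. Hence $\pi\in\FF[K,s]$.

For some $i\in S$, the entries of $K_i$ are algebraically independent over $\FF$. Otherwise $\FF(K_i:i\in S)$ would have transcendence degree at most $2\kappa+|S|(mp-1)<|S|mp$ over $\QQ$, contrary to the choice of the $\Xi_i$. For this $i$, evaluation identifies $\FF(K)$ with $\FF(K_i)$, and $\pi(K_i,\cdot)$ is the minimal polynomial of $\varrho_i^2$ over $\FF(K_i)$.

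Since $\rho_{\theta_k}(K_i)=\varrho_i$, \eqref{eq:Phi} gives $\Phi_{\theta_k}(K_i,\varrho_i^2)=0$. Thus $\pi$ divides $\Phi_{\theta_k}$ in $\FF(K)[s]$, and also in $\FF[K,s]$ because $\pi$ is monic in $s$. It follows that $\Phi_{\theta_k}(K_k,\varrho_k^2)=0$. As $\rho_{\theta_k}(K_k)<1\le\varrho_k$, this contradicts~\eqref{eq:Phi}.
\end{proof}

\subsection{Gradient and Hessian Estimation}\label{sec:est}
The PG method works at a \emph{level} $\nu\ge\nu_0$ and maintains $J_\gamma(K)\le6\nu$. Set
\[
\beta=\varphi\sqrt{6\nu(m\ell+6\psi^2\nu)},\qquad
\omega=\min\Big\{1,\frac{\epsilon}{\nu\beta}\Big\},\qquad
L=2\cdot10^5,\qquad a=\frac{\omega}{96L}.
\]
For $V\in\cV$, define $f(V)=J_\gamma(K+V/\beta)/\nu$ and $|V|=|V/\beta|_K$. The linear map $V\mapsto H^{1/2}VC\Sigma^{1/2}/\beta$ has squared Hilbert--Schmidt norm at most
\begin{equation}\label{eq:HS}
\Tr(H)\Tr(C\Sigma C^\top)/\beta^2\le1,
\end{equation}
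so $|V|\le\|V\|_F$. By Lemma~\ref{lem:local}, $f$ is holomorphic and bounded by $24$ on $|V|<1/5$. Cauchy's estimate on discs of radius $1/10$ gives
\begin{equation}\label{eq:der}
|\partial_v^2f(V)|,\ |\partial_v^3f(V)|\le L\qquad\text{for }\|V\|_F\le1/20,\ \|v\|_F=1 .
\end{equation}

We estimate $f$ and two derivatives on a whole ball from one batch of rollouts. Given an integer $q$, define for $1\le j\le q$
\[
\phi_j=\frac{(2j-1)\pi}{4q},\qquad s_j=\frac{\sin\phi_j}{100\sqrt q},\qquad w_j=\frac{(-1)^{j-1}\cot\phi_j}{q}.
\]
The radius of the ball is $r=s_1$, which satisfies $1/(200q^{3/2})\le r\le1/100$.

A \emph{batch} consists of $qN$ rollouts of length $\tau$ at the gains $K+s_jU_{ij}/\beta$, where $U_{ij}$ ($i\le N$, $j\le q$) are independent standard Gaussian elements of $\cV$. Let $Y_{ij}$ be the smaller of $24d^2$ and the observed cost divided by $\nu$. For $\|V\|_F\le r$, put $Z_{ij}=U_{ij}-V/s_j$ and $\Lambda_{ij}=\exp\big((\|U_{ij}\|_F^2-\|Z_{ij}\|_F^2)/2\big)$. The estimates are
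\begin{equation}\label{eq:est}
(\widehat f,\widehat\nabla f,\widehat\nabla^2f)(V)=\frac1N\sum_{i,j}w_jY_{ij}\min\Big\{\Lambda_{ij},\frac1\alpha\Big\}
\Big(1,\ \frac{Z_{ij}}{s_j},\ \frac{Z_{ij}\otimes Z_{ij}-I}{s_j^2}\Big).
\end{equation}

\begin{lemma}\label{lem:est}
There are absolute constants $\mathsf c_1,\mathsf c_2,\mathsf c_3$ with the following property. Let $J_\gamma(K)\le6\nu$ and
\[
\alpha=\frac{ar^2}{\mathsf c_1q},\qquad q\ge\mathsf c_2\log\frac{2dD}{\omega},\qquad
N=\Big\lceil\frac{\mathsf c_3d^2Dq}{\alpha^2}\Big\rceil,\qquad\tau=\lceil24\nu q\rceil .
\]
With probability at least $1-e^{-q}$, the errors $|\widehat f-f|$, $\|\widehat\nabla f-\nabla f\|_F$ and $\|\widehat\nabla^2f-\nabla^2f\|$ are at most $a$ at every $V$ with $\|V\|_F\le r$.
\end{lemma}
\textbf{Proof Sketch.} The weights $\Lambda_{ij}$ recenter the Gaussian at $V$, and the weights $w_j$ cancel the smoothing bias up to order $2q$. Truncation permits a Bernstein bound over a net. The full proof is in Appendix~\ref{app:est}.

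\subsection{Convergence Properties of the Local Search}\label{sec:search}
The search starts at $V=0$ and uses no further rollouts. While $\|V\|_F\le r$, it applies the first rule that fits.
\begin{enumerate}
\item If $\|\widehat\nabla f(V)\|_F>\omega/2$, move a distance $\omega/(4L)$ along $-\widehat\nabla f(V)$.
\item If $\widehat\nabla^2f(V)$ has an eigenvalue below $-\sqrt\omega/2$, move a distance $\sqrt\omega/(4L)$ along a corresponding unit eigenvector $v$, signed so that $\langle\widehat\nabla f(V),v\rangle\le0$.
\item Otherwise stop and report a \emph{stall}.
\end{enumerate}

\begin{definition}
A \emph{trap at level $\nu$} is a pair $(\gamma,K)\in[\gamma_0,1]\times\cV$ with
\[
\nu<J_\gamma(K)\le6\nu,\qquad\|\nabla J_\gamma(K)\|_F\le\epsilon,\qquad\nabla^2J_\gamma(K)\succeq-\sqrt{\epsilon\nu\beta^3}\,I .
\]
Let $\nu_\star$ be the least of the levels $\nu_0,2\nu_0,4\nu_0,\dots$ that has no trap, with $\nu_\star=\infty$ if there is none.
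\end{definition}

\begin{lemma}\label{lem:search}
Suppose that the event of Lemma~\ref{lem:est} holds and $2\le f(0)\le6$. The search ends after $O(\omega^{-2})$ steps at a point $V$ with $f(V)\le f(0)$. If it leaves the ball, then $f(V)\le f(0)-ar$. If it stalls, then $(\gamma,K+V/\beta)$ is a trap at level $\nu$.
\end{lemma}
\begin{proof}
All iterates satisfy $\|V\|_F\le1/20$, so~\eqref{eq:der} applies. A step of length $h$ under the first rule changes $f$ by at most
\[
h(-\omega/2+a+Lh/2)\le-ah .
\]
Under the second rule, $\partial_vf\le a$ and $\partial_v^2f\le-\sqrt\omega/4$. The change is then at most
\[
h(a-h\sqrt\omega/8+Lh^2/6)=h(a-3a+a)=-ah .
\]
So $f$ decreases by at least $a$ times the distance traveled. Since $f\ge0$ and $h\ge\omega/(4L)$, the first two claims follow.

At a stall, $\|\nabla f\|_F\le\omega$ and $\nabla^2f\succeq-\sqrt\omega I$. The derivative conditions for a trap follow from $\nabla J_\gamma=\nu\beta\nabla f$ and $\nabla^2J_\gamma=\nu\beta^2\nabla^2f$. Finally, Lemma~\ref{lem:local} gives $f(V)\ge(1-5r)^2f(0)>1$.
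\end{proof}

\subsection{Learning to Stabilize by Discounting}\label{sec:discount}
Algorithm~\ref{alg:pg} raises the discount factor when the cost is low and searches otherwise. A stall doubles the level, so $\nu_\star$ need not be known.

\begin{algorithm}[h]
\caption{Learning SOF by One-Point PG}\label{alg:pg}
\KwIn{$K=0$, $\gamma=\gamma_0$, $\nu=\nu_0$, accuracy $\epsilon>0$.}
\While{$\gamma<1$}{
Collect a batch at $(\gamma,K)$ and level $\nu$, and form the estimates~\eqref{eq:est}\;
\eIf{$\widehat f(0)\le5/2$}{
$\gamma\leftarrow\min\{1,(1+\frac1{6\nu})\gamma\}$\;}{
Run the search of Section~\ref{sec:search} to obtain $V$, and set $K\leftarrow K+V/\beta$\;
If the search stalled, set $\nu\leftarrow2\nu$\;}
}
\KwOut{$K$.}
\end{algorithm}

\section{Algorithm Analysis}
\subsection{Convergence Analysis}\label{sec:conv}
For $b\ge2$, let $\Theta_b$ consist of the $\theta\in\Theta$ with $\|A\|,\|B\|,\|C\|\le b$ such that $\rho_\theta(K)\le1-1/b$ for some $\|K\|\le b$. These sets are compact, and their union is $\Theta$.

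\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:x0} and~\ref{as:sof} hold, and let $0<\delta<1$. In each of the following settings, there is a learner that returns a stabilizing SOF gain with probability at least $1-\delta$ using at most
\[
T\big\lceil2d^2\log(T/\delta)\big\rceil=\widetilde O\big(d^2\bar n^2(m+p)\big)
\]
rollouts, where $T=2\bar n^2(m+p)+\bar n+1$.
\begin{enumerate}
\item[(a)] The stage costs are observed, and the rollouts have length $\bar n(\bar n+1)$.
\item[(b)] Only one-point feedback is available, and some $b$ with $\theta_*\in\Theta_b$ is known. The rollouts have length at most $\ell d^2b^{c}$, where $c$ depends only on $(\bar n,m,p)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:pg}
Let Assumption~\ref{as:x0} hold, let $0<\delta<1$, and suppose $\nu_\star<\infty$. Put $\Gamma=1+\log(1/\gamma_0)$. At each level use the parameters of Lemma~\ref{lem:est} with $q=\lceil\mathsf c_4\log(2dD\nu\Gamma/(\omega\delta))\rceil$, for a large enough absolute constant $\mathsf c_4$. With probability at least $1-\delta$, Algorithm~\ref{alg:pg} returns a stabilizing gain after
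\begin{equation}\label{eq:count}
\widetilde O\Big(d^2D\,\Gamma\,\nu_\star\max\{1,\nu_\star\beta_\star/\epsilon\}^3\Big)
\end{equation}
one-point rollouts of length $\widetilde O(\nu_\star)$, where $\beta_\star$ is the value of $\beta$ at level $\nu_\star$. Its arithmetic cost is polynomial in $m$, $p$ and this count. Moreover, $\nu_\star\le\max\{\nu_0,2\Jb\}$.
\end{theorem}

{\bf Scope of the two theorems.} Theorem~\ref{thm:main} bounds the number of trajectories, which is the measure used in~\cite{source}. Its learner searches over candidate systems, so it is neither a PG method nor efficient. Part (a) uses exact cost values. In part (b), $b$ affects only the length of the rollouts, and we give no explicit bound on the exponent $c$. Theorem~\ref{thm:pg} has polynomial rollout length and running time, and it applies whenever~\cite[Theorem~2]{source} gives a finite bound.

{\bf Proof of Theorem~\ref{thm:main}.} We first show that Algorithm~\ref{alg:elim} can be adapted to inexact answers. In the game $\mathsf G(b,\eta)$, with $0<\eta<1$, the learner adaptively plays $T$ gains with $\|K_k\|\le1/\eta$ and receives a real answer $\widehat\varrho_k$ after each. Call $\theta$ \emph{consistent} if
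\[
|\widehat\varrho_k-\max\{1,\rho_\theta(K_k)\}|\le\eta\quad\text{for all }k .
\]
The learner wins if every consistent $\theta\in\Theta_b$ satisfies $\rho_\theta(K_k)\le1-\eta$ for some $k$. The next lemma is proved in Appendix~\ref{app:game}.

\begin{lemma}\label{lem:game}
There is $c'=c'(\bar n,m,p)>0$ such that the learner has a winning strategy in $\mathsf G(b,b^{-c'})$ for every $b\ge2$.
\end{lemma}

In both settings, test each proposed gain $K$ with $N_0=\lceil2d^2\log(T/\delta)\rceil$ rollouts at $\gamma=1$. Write $\rho=\rho(A_K)$, and let $w$ be a unit left eigenvector for an eigenvalue of modulus $\rho$. Since
\[
1=\EE|w^*x_0|^2\le\tfrac12+d^2\Pr\big(|w^*x_0|^2\ge\tfrac12\big),
\]
the event $|w^*x_0|^2\ge1/2$ has probability at least $1/(2d^2)$. Also $c_t\ge|w^*x_t|^2=\rho^{2t}|w^*x_0|^2$. Hence, with probability at least $1-\delta$, each of the at most $T$ tests contains a rollout with
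\begin{equation}\label{eq:excite}
c_t\ge\rho^{2t}/2\qquad\text{for all }t\ge0 .
\end{equation}
We work on this event.

\textbf{Part (a).} Apply the Cayley--Hamilton theorem to the map $X\mapsto A_KXA_K^\top$ on symmetric matrices. It shows that $(c_t)$ satisfies a linear recurrence of order at most $\bar n(\bar n+1)/2$. The difference of two such sequences satisfies a recurrence of order at most $\bar n(\bar n+1)$. The observed terms therefore determine the whole sequence, and with it $\limsup_tc_t^{1/(2t)}$. This limit is at most $\rho$, and it equals $\rho$ for the rollout in~\eqref{eq:excite}. So the learner can run Algorithm~\ref{alg:elim} with $\Theta'=\Theta$, and Lemma~\ref{lem:elim} applies.

\textbf{Part (b).} Follow the strategy of Lemma~\ref{lem:game} with $\eta=b^{-c'}$. Every gain played satisfies $\|A_K\|\le\mu:=2b^2/\eta$. Conjugate a Schur form of $A_K$ by $\operatorname{diag}(1,\zeta,\dots,\zeta^{n-1})$, where $\zeta=\eta/(2\bar n\mu)$. The off-diagonal part then has norm at most $\eta/2$, so $\|A_K^t\|\le\zeta^{-\bar n}(\rho+\eta/2)^t$. Hence
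\begin{equation}\label{eq:upper}
c_t\le G(\rho+\eta/2)^{2t},\qquad G:=\ell d^2\mu^2\zeta^{-2\bar n}.
\end{equation}
Take $\tau=\lceil64G/\eta^2\rceil$, which is at most $\ell d^2b^c$ for a suitable $c(\bar n,m,p)$. Let $\widehat J$ be the largest of the $N_0$ observed totals. If $\widehat J<\tau/2$, return $K$. Otherwise pass the answer $\widehat\varrho=\widehat J^{1/(2\tau)}$ to the strategy.

By~\eqref{eq:excite}, a gain with $\rho\ge1$ is never returned. By~\eqref{eq:upper}, a gain with $\rho\le1-\eta$ has $\widehat J\le2G/\eta<\tau/2$ and is returned. If $K$ is not returned, then $\bar\rho=\max\{1,\rho\}\le\mu$ satisfies
\[
\bar\rho^{2\tau}/(2\mu^2)\le\widehat J\le\tau G(\bar\rho+\eta/2)^{2\tau}.
\]
Both $2\mu^2$ and $\tau G$ are at most $\tau^2$, and $\tau^{1/\tau}\le1+2/\sqrt\tau\le1+\eta/(4\mu)$. Taking roots gives $|\widehat\varrho-\bar\rho|\le\eta$.

If no gain were returned in $T$ rounds, $\theta_*$ would thus be consistent. Since the strategy wins, some tested gain would have $\rho\le1-\eta$, and it would have been returned. This contradiction completes the proof. $\hfill\blacksquare$

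{\bf Proof of Theorem~\ref{thm:pg}.} Call a batch \emph{good} if the event of Lemma~\ref{lem:est} holds, and consider the run up to the first batch that is not good.

\textbf{Invariant.} We have $J_\gamma(K)\le6\nu$ at the start. If $\widehat f(0)\le5/2$, then $J_\gamma(K)\le3\nu$, and the discount update preserves the bound by Lemma~\ref{lem:disc}. Otherwise $f(0)\ge2$, and Lemma~\ref{lem:search} preserves it. A stall exhibits a trap, so $\nu$ never exceeds $\nu_\star$. On termination $J_1(K)<\infty$, so $K$ is stabilizing.

\textbf{Number of batches.} Fix a level $\nu$. Since $\log(1+\frac1{6\nu})\ge\frac1{7\nu}$, it has at most $1+7\nu\log(1/\gamma_0)$ discount updates. While $\gamma$ is fixed, each search that leaves the ball lowers $J_\gamma/\nu\in[0,6]$ by at least $ar$. The level therefore uses $O(\Gamma\nu q^{3/2}/\omega)$ batches.

Given the past, each batch fails to be good with probability at most $e^{-q}$. For large $\mathsf c_4$, the first such batch occurs at level $\nu$ with probability at most $\delta/(2\nu)$. These bounds sum to at most $\delta$, because $\nu_0\ge1$.

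\textbf{Total cost.} A batch has $qN=O(d^2Dq^{10}/\omega^2)$ rollouts, so level $\nu$ uses $O(d^2D\Gamma\nu q^{12}/\omega^3)$. This bound at least doubles with each level, which gives~\eqref{eq:count}. Each search evaluates~\eqref{eq:est} and solves a symmetric eigenvalue problem $O(\omega^{-2})$ times. Finally, no level $\nu\ge\Jb$ has a trap, so $\nu_\star\le\max\{\nu_0,2\Jb\}$. $\hfill\blacksquare$

\subsection{Sample Complexity}
For comparison, treat $\ell,\psi,\varphi$ as constants and take $m\le n=\bar n$, $\nu_0=O(\Jb)$ and $\epsilon\le\Jb^2$. Then $\beta=O(\nu)$.

The polynomial in $\Jb$ is left implicit in~\cite[Section~4.2]{source}, but it can be read off from the parameters given there. The cost level is $\bar\nu\asymp\Jb^3$. Up to logarithms, there are $\Jb$ stages, $\sqrt{\min\{m,p\}}\,\bar\nu^6/\epsilon^2$ steps per stage, and $d^4m^2p^2\bar\nu^9/\epsilon^2$ rollouts per step. Omitting logarithms, the bounds are as follows.

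\begin{center}\small
\begin{tabular}{lllll}
\toprule
Result & Condition & Feedback & Rollouts & Length\\
\midrule
\cite[Theorem 2]{source} & $\Jb<\infty$ & two-point & $d^4m^2p^2\sqrt{\min\{m,p\}}\,\Jb^{46}/\epsilon^4$ & $\Jb^3$\\
Theorem~\ref{thm:pg} & $\nu_\star<\infty$ & one-point & \eqref{eq:count}, at most $d^2mp\,\Jb^7/\epsilon^3$ & $\nu_\star=O(\Jb)$\\
Theorem~\ref{thm:main}(a) & none & stage costs & $d^2n^2(m+p)$ & $n^2$\\
Theorem~\ref{thm:main}(b) & none & one-point & $d^2n^2(m+p)$ & $d^2b^{c(n,m,p)}$\\
\bottomrule
\end{tabular}
\end{center}
Since every cost is at least $n$, the factor $n^2$ is at most $\Jb^2$.

The factor $d^2$ cannot be removed. Take $n=m=p=1$, $B=C=1$ and $A=\pm2$. The two systems have disjoint sets of stabilizing gains. Let $x_0=\pm d$ with probability $1/(2d^2)$ each, and $x_0=0$ otherwise. A learner using $\mathcal N$ rollouts sees only zeros with probability $(1-d^{-2})^{\mathcal N}$, so it fails on one of the systems with at least half that probability. Hence $\mathcal N\ge(d^2-1)\log(1/(2\delta))$.

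\section{Examples}
\subsection{A Stabilizable System with $\Jb=\infty$}\label{sec:example}
Let $Q=I$, $R=1$ and
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\0&-5/4&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad
C=\begin{bmatrix}1/2&0&1\end{bmatrix}.
\]
\begin{proposition}
This system satisfies Assumption~\ref{as:sof}. For every $\gamma_0<\rho(A)^{-2}=4/5$, we have $\Jb=\infty$ for all $\epsilon>0$, whereas $\nu_\star<\infty$ for all sufficiently small $\epsilon>0$.
\end{proposition}
\begin{proof}
The characteristic polynomial is $(z^2+\frac12)(h(z)+K)$, where $h(z)=(z^3+\frac54z)/(z^2+\frac12)$. On $\RR$ we have $h'\ge13/16$. So there is one simple real eigenvalue $x=h^{-1}(-K)$ and one nonreal pair. The product of the three is $-K/2$, so the pair has squared modulus
\[
\mu(x)=\frac12+\frac{3}{4(2x^2+1)} .
\]
The gain is stabilizing exactly when $1/2<|x|<1$, that is, when $1<|K|<3/2$.

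With $S=\operatorname{diag}(1,-1,1)$, we have $SA_KS=-A_{-K}$ and $CS=C$. Thus $J_\gamma$ is even and $K=0$ is stationary. Its cost diverges as $\gamma\uparrow4/5$, so $\Jb=\infty$.

Suppose now that there are pairs with $\gamma\in[\gamma_0,1]$, $J_\gamma'(K)=0$, $J_\gamma''(K)\ge0$ and $J_\gamma(K)\to\infty$. Since $|K|=|\Tr A_K|\le3\gamma_0^{-1/2}$, a subsequence converges to a point with $\gamma\rho(A_K)^2=1$. Near this point, $u=\rho(A_K)^2$ equals exactly one of $x^2$ and $\mu(x)$, because they cannot both be at least one.

The eigenvalues are simple, so $J_\gamma=\sum_{i,j}g_{ij}/(1-\gamma\lambda_i\bar\lambda_j)$ with smooth coefficients and $g_{ii}>0$. Only the diagonal terms of maximal modulus are singular. Hence $1/J_\gamma=(1-\gamma u)\xi$ with $\xi$ smooth and positive. Passing to the limit in $(1/J_\gamma)'=0$ and $(1/J_\gamma)''\le0$ gives $u'=0$ and $u''\ge0$. But $x^2$ has no critical point with $|x|\ge1$, and the only critical point of $\mu$ is a nondegenerate maximum. This is a contradiction.

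For some level $\nu$, the compact set $\{(\gamma,K):\gamma\in[\gamma_0,1],\ \nu\le J_\gamma(K)\le6\nu\}$ therefore has no point with $J_\gamma'=0$ and $J_\gamma''\ge0$. By compactness it has no trap once $\epsilon$ is small.
\end{proof}

\subsection{Symmetric Systems}
The next result covers $A=A^\top$ and $C=B^\top$ with symmetric gains. It also contains the single-input class of~\cite[Appendix~D]{source} and the block-diagonal extension suggested there.

\begin{proposition}
Suppose that $A_K$ is symmetric for all $K\in\cV$, and that $J_*=J_1(K_*)<\infty$ for some $K_*\in\cV$. Let $\sigma$ be the least nonzero singular value of the map $K\mapsto KC$ on $\cV$. If $\epsilon\le\sigma/4$, then $\Jb\le8J_*^3$.
\end{proposition}
\begin{proof}
Fix $\gamma\le1$ and $K\in\cS_\gamma\cap\cV$, and put $J=J_\gamma(K)$. A dot denotes the derivative in the direction $K_*-K$. With $M_*=\sqrt\gamma A_{K_*}$ and $\zeta=1/(2J_*)$, Lemma~\ref{lem:disc} gives $I\pm M_*\succeq\zeta I$. Let $X_\pm=(I\pm M)^{-1}$, so that $\Sigma=(X_++X_-)/2$. Then
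\[
\dot X_\pm=X_\pm-X_\pm(I\pm M_*)X_\pm\preceq X_\pm-\zeta X_\pm^2 .
\]
Since $(X_+^2+X_-^2)/2\succeq\Sigma^2$, we get $\dot\Sigma\preceq\Sigma-\zeta\Sigma^2$. With $F=KC$ and $F_*=K_*C$,
\[
\dot Q_K=F_*^\top RF+F^\top RF_*-2F^\top RF\preceq2F_*^\top RF_*-\tfrac32F^\top RF\preceq2Q_{K_*}-\tfrac32Q_K .
\]
Using $Q_K\succeq I$ and $\|Q_{K_*}\|_F\le J_*$, we obtain
\[
\dot J\le-J/2+2\Tr(Q_{K_*}\Sigma)-\zeta\Tr(\Sigma^2)\le-J/2+2J_*^3 .
\]
If $J\ge8J_*^3$, then $\dot J\le-J/4$. The cost depends only on $KC$, and $\|F-F_*\|_F\le2\sqrt J$. So the same derivative is attained along a direction in $\cV$ of norm at most $2\sqrt J/\sigma$. Hence $\|\nabla J_\gamma(K)\|_F\ge\sigma\sqrt J/8>\sigma/4$.
\end{proof}

\section{Conclusion}
The existence of a stabilizing SOF gain is enough to find one from polynomially many one-point rollouts. A landscape condition, weaker than the one in~\cite{source}, additionally gives short rollouts and polynomial running time. We have not determined the optimal dependence on the dimensions. It also remains open whether, under one-point feedback and with no landscape condition, the rollout length can be polynomial in the dimensions and in $b$ together.

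\appendix
\section{Proofs of Preliminary Results}\label{app:prelim}
\subsection{Proof of Lemma~\ref{lem:local}}
\textbf{Part 1: A resolvent bound.} For $|z|=1$, let $F=(I-\bar zM)^{-1}$. Substituting $\bar zM=I-F^{-1}$ in~\eqref{eq:lyap} and using $Q_K\succeq I$ gives
\[
FF^*=F\Sigma+\Sigma F^*-\Sigma,\qquad F^*F\preceq PF+F^*P-P .
\]
Hence $(F-\Sigma)(F-\Sigma)^*\preceq\Sigma^2$ and $(F-P)^*(F-P)\preceq P^2$. So $\|\Sigma^{-1}F\|\le2$ and $\|FP^{-1}\|\le2$, and therefore
\[
\|\Sigma^{-1/2}FP^{-1/2}\|^2=\rho(P^{-1}F^*\Sigma^{-1}F)\le4 .
\]
Let $\mathcal G$ be the causal convolution with transfer function $\Sigma^{-1/2}(zI-M)^{-1}\sqrt\gamma BH^{-1/2}$. Since $\gamma B^\top PB\preceq H$, its norm on $\ell_2$ is at most $2$.

\textbf{Part 2: Perturbation.} For matrix sequences write $\|X\|^2=\sum_t\|X_t\|_F^2$. Put $X_t=M^t$, $X_t'=(M-\sqrt\gamma B\Delta C)^t$ and $W_t=H^{1/2}\Delta CX_t'$. Then
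\[
X'=X-\Sigma^{1/2}\mathcal GW,\qquad W=H^{1/2}\Delta CX-H^{1/2}\Delta C\Sigma^{1/2}\mathcal GW .
\]
On every finite horizon, $\|W\|\le|\Delta|_K+2|\Delta|_K\|W\|$. Thus $\|W\|\le\frac53|\Delta|_K$ on the infinite horizon as well.

Let $E_K$ be the matrix obtained by stacking $Q^{1/2}$ on $R^{1/2}KC$. Then $\|E_KX\|=\|E_K\Sigma^{1/2}\|_F=\sqrt J$, and
\[
E_{K+\Delta}X'-E_KX=-E_K\Sigma^{1/2}\mathcal GW+\begin{bmatrix}0\\R^{1/2}H^{-1/2}W\end{bmatrix}.
\]
The right side has norm at most $(2\sqrt J+1)\|W\|\le5|\Delta|_K\sqrt J$. This proves the claim for real $\Delta$.

For complex $\Delta$, the same bound shows that the polynomials $\sum_{t<\tau}\Tr\big((E_{K+\Delta}X_t')^\top E_{K+\Delta}X_t'\big)$ are bounded by $4J$ and converge pointwise. Their limit is holomorphic by Montel's theorem. $\hfill\blacksquare$

\subsection{Proof of Lemma~\ref{lem:disc}}
Since $P\preceq JI\preceq JQ_K$, we have $M^\top PM\preceq(1-1/J)P$. This gives the spectral bound. It also bounds the tail $\Tr((M^\tau)^\top PM^\tau)$ by $Je^{-\tau/J}$. For $\zeta=1/(2J)$,
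\[
Q_K+(1+\zeta)M^\top(2P)M=2P+2\zeta P-(1+2\zeta)Q_K\preceq2P .
\]
Iterating bounds every partial sum of the cost at discount $(1+\zeta)\gamma$ by $2\Tr P$. The cost is nondecreasing in the discount factor, which finishes the proof. $\hfill\blacksquare$

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
All implied constants are absolute and do not depend on $\mathsf c_1,\mathsf c_2,\mathsf c_3$. Given $\mathsf c_1\ge1$, choose $\mathsf c_2$ so large that $96d^2e^{-q}\le\alpha$ and $D\le e^q$.

Fix $j$, an order $k\in\{0,1,2\}$, a unit $v\in\cV$ and $\|V\|_F\le r$. Drop the indices from $U,Y,Z,\Lambda$. Let $h$ be $1$, $\langle Z,v\rangle$ or $\langle Z,v\rangle^2-1$ according to $k$, and put
\[
X_j=Y\min\{\Lambda,1/\alpha\}h .
\]
The estimate of $\partial_v^kf(V)$ is $\sum_jw_js_j^{-k}\overline X_j$, where the bar is the average over $N$ samples. Since $\|V/s_j\|_F\le1$, standard Gaussian moment bounds give, for $l\ge2$,
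\begin{equation}\label{eq:mom}
\|\Lambda\|_l\le e^{l/2},\qquad\|h\|_l=O(l),\qquad\big\||U|\big\|_l\le\sqrt l .
\end{equation}
For the last bound, \eqref{eq:HS} shows that $|U|^2$ is a sum of squared standard Gaussians with nonnegative weights of total at most one, and Minkowski's inequality applies.

\textbf{Polynomial approximation.} Let $g$ be the Taylor polynomial of $f$ at $0$ of degree $2q-1$. By Cauchy's estimate, the homogeneous term of degree $l$ is at most $24(5|W|)^l$ in modulus at any $W$. For real $W$, let $y(W)$ be the expectation of $\min\{J^\tau_{\gamma,x_0}(K+W/\beta)/\nu,\,24d^2\}$.

If $|W|\le1/10$, then $|f(W)-g(W)|\le48(5|W|)^{2q}$. In this case the cap $24d^2$ is inactive, and Lemma~\ref{lem:disc} gives $|y(W)-f(W)|\le24e^{-q}$. If $|W|>1/10$, then $|y(W)|\le24d^2$ and $|g(W)|\le48(10|W|)^{2q}$. In both cases,
\[
|y(W)-g(W)|\le72d^2(10|W|)^{2q}+24e^{-q}.
\]
Now use~\eqref{eq:mom} and $s_j\le1/(100\sqrt q)$. They give $\|(10s_j|U|)^{2q}\|_2\le5^{-2q}$ and $\|g(s_jU)\|_2\le24\sum_l10^{-l}$. Hence
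\begin{equation}\label{eq:approx}
\|y(s_jU)-g(s_jU)\|_2\le96d^2e^{-q}\le\alpha,\qquad\|y(s_jU)\|_2=O(1).
\end{equation}
Cauchy's estimate for $f-g$ on a disc of radius $1/20$ also gives $|\partial_v^k(f-g)(V)|=O(4^{-q})=O(\alpha)$.

\textbf{Bound on the bias.} We have $\EE[Y\mid U]=y(s_jU)$ and $0\le\Lambda-\min\{\Lambda,1/\alpha\}\le\alpha\Lambda^2$. H\"older's inequality with~\eqref{eq:mom} and~\eqref{eq:approx} yields
\[
\big|\EE X_j-\EE[g(s_jU)\Lambda h]\big|=O(\alpha).
\]
Under the measure with density $\Lambda$, the element $Z$ is standard Gaussian, and $s_jU=V+s_jZ$. Gaussian integration by parts gives
\[
s_j^{-k}\,\EE[g(s_jU)\Lambda h]=\Psi(s_j),\qquad\Psi(s):=\EE\,\partial_v^kg(V+sU).
\]
The function $\Psi$ is an even polynomial of degree less than $2q$. The points $\pm\sin\phi_j$ are the zeros of the Chebyshev polynomial of degree $2q$, and their Lagrange weights at $0$ are $w_j/2$. Therefore $\sum_jw_j\Psi(s_j)=\Psi(0)=\partial_v^kg(V)$.

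\textbf{Uniform concentration.} We use Bernstein's inequality~\cite[Section~2.8]{blm}: if $\EE|X|^l\le\frac{l!}2v_0b_0^{l-2}$ for all integers $l\ge2$, then the average of $N$ independent copies deviates from its mean by more than $\alpha$ with probability at most $2\exp(-N\alpha^2/(2v_0+2b_0\alpha))$. Here
\[
\EE|X_j|^l\le(24d^2)^{l-1}\alpha^{2-l}\,\|y(s_jU)\|_2\,\|\Lambda\|_8^2\,\|h\|_{4l}^l ,
\]
so we may take $v_0=O(d^2)$ and $b_0=O(d^2/\alpha)$. The deviation probability is at most $2\exp(-\Omega(\mathsf c_3Dq))$.

As a function of $(V/s_j,v)$ on the product of two unit balls, $X_j$ has Lipschitz constant $O(d^2\alpha^{-1}(1+\|U\|_F)^3)$. Its mean is $e^{O(q)}$. By Markov's inequality, with probability at least $1-e^{-q}/2$, all $3q$ functions $\overline X_j-\EE X_j$ are $e^{O(q)}$-Lipschitz. Since $\alpha\ge e^{-q}$, a net of $e^{O(Dq)}$ admissible pairs $(V,v)$ then approximates them within $\alpha$.

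Take a union bound over the net, with $\mathsf c_3$ large. With probability at least $1-e^{-q}$, we have $|\overline X_j-\EE X_j|\le2\alpha$ for all $j,k,V,v$. Since $\sum_j|w_j|s_j^{-k}\le2q/r^2$, the total error is $O(\alpha q/r^2)=O(a/\mathsf c_1)$. This is at most $a$ for large $\mathsf c_1$. Taking the supremum over $v$ gives the stated norms. $\hfill\blacksquare$

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}
A winning strategy remains winning when $b$ or $\eta$ decreases.

\textbf{Step 1: Some $\eta$ works for each $b$.} Fix a rule for the choices in Algorithm~\ref{alg:elim} with $\Theta'=\Theta_b$. For a history of exact answers $\varrho_1,\dots,\varrho_k\ge1$, define the compact set
\[
\mathcal W=\{\theta\in\Theta_b:\rho_\theta(K_i)=\varrho_i\text{ for all }i\le k\}.
\]
Only histories with $\mathcal W\neq\emptyset$ are extended. If $k=T$, then $\mathcal W$ is empty. Otherwise the proof of Lemma~\ref{lem:elim} would apply with any member as $\theta_*$: that member has both a stabilizing and a nonstabilizing gain, so its characteristic polynomial depends on $K$.

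We prove the following by backward induction on $k$. There are a relatively open set $O\supseteq\mathcal W$ in $\Theta_b$ and a number $\eta\in(0,1)$ such that the learner wins the game with $T-k$ rounds and with $O$ in place of $\Theta_b$. If $\mathcal W$ is empty, take $O=\emptyset$.

Otherwise let $K$ be the next gain chosen by the rule, and let
\[
\mathcal I=\big[1,\ \max_{\theta\in\Theta_b}\max\{1,\rho_\theta(K)\}\big].
\]
For each $\varrho\in\mathcal I$, the history extended by $\varrho$ supplies $O_\varrho$ and $\eta_\varrho$. As $\zeta\downarrow0$, the compact sets
\[
\{\theta\in\Theta_b:\operatorname{dist}(\theta,\mathcal W)\le\zeta,\ |\rho_\theta(K)-\varrho|\le3\zeta\}
\]
decrease to a subset of the open set $O_\varrho$. So one of them, say for $\zeta=\zeta_\varrho>0$, lies in $O_\varrho$. Cover $\mathcal I$ by finitely many intervals $(\varrho-\zeta_\varrho,\varrho+\zeta_\varrho)$. Choose $\eta$ below the corresponding $\zeta_\varrho$ and $\eta_\varrho$ and below $1/(1+\|K\|)$. Set $O=\{\theta\in\Theta_b:\operatorname{dist}(\theta,\mathcal W)<\eta\}$.

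The learner plays $K$ and projects the answer onto $\mathcal I$. It picks a covering interval that contains the result and continues with the strategy for its center $\varrho$. Let $\theta\in O$ be consistent. If $\rho_\theta(K)\le1-\eta$, the winning condition holds for $\theta$. Otherwise $|\rho_\theta(K)-\varrho|\le2\eta+\zeta_\varrho\le3\zeta_\varrho$, so $\theta\in O_\varrho$ and the continuation succeeds. This completes the induction. At $k=0$ we have $\mathcal W=\Theta_b$.

\textbf{Step 2: Polynomial dependence on $b$.} The spectral radius and the operator norm are semialgebraic functions. The existence of a winning strategy in $\mathsf G(b,\eta)$ is therefore a first-order statement over $\RR$, with prefix $\exists K_1\forall\widehat\varrho_1\cdots\exists K_T\forall\widehat\varrho_T\forall\theta$. By the Tarski--Seidenberg theorem, the supremum $\eta^*(b)$ of the winning values of $\eta$ is a semialgebraic function of $b$. It is positive by Step~1, and it is nonincreasing.

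A semialgebraic function on a half-line is eventually bounded by a power of its argument~\cite[Proposition~2.6.1]{bcr}. Applying this to $1/\eta^*$ and using monotonicity on the remaining bounded range gives $c'$ with $\eta^*(b)>b^{-c'}$ for all $b\ge2$. The game depends only on $(\bar n,m,p)$, and hence so does $c'$. $\hfill\blacksquare$

\end{document}
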